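\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Lag}{\mathcal{L}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\title{A short proof of PDHG convergence for one-dimensional\\ crystal surfaces with absolutely continuous height}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Craig, Liu, Lu, Marzuola, and Wang compute each time step of a crystal surface model by a primal dual hybrid gradient (PDHG) method. Their main theorem asserts its convergence on the one-dimensional torus when the mobility and its reciprocal are integrable. We give a short, self-contained proof for absolutely continuous heights. These are exactly the heights for which the mollification rate in their statement exists, and we show that for every other height of bounded variation the conclusion fails once the time step is large. The proof replaces the estimates on the minimizer and its mollifications by a maximum principle for a fourth order ordinary differential equation. The resulting constants depend on neither the mobility nor the time step. For Lipschitz heights, accuracy $\epsilon$ is reached in $O(\epsilon^{-3/2})$ iterations.
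\end{abstract}

\noindent\textbf{AMS subject classifications.} 35A15, 47J25, 49M29, 65K10

\section{Introduction}

A continuum model for the relaxation of a faceted crystal surface of height $h(x,t)$ is
\[
\partial_t h=\Delta e^{-\Delta_1h},\qquad \Delta_1h=\nabla\cdot\big(\nabla h/|\nabla h|\big);
\]
see \cite{LLMM}. Formally, this is the gradient flow of the total variation in an $H^{-1}$ metric weighted by the mobility $M(h)=e^{-\Delta_1h}$. Craig, Liu, Lu, Marzuola, and Wang \cite{CLLMW} regularize the mobility and advance in time, with step $\tau>0$, by the semi-implicit scheme
\begin{equation}\label{scheme}
h^{n+1}=\argmin_h\Phi(h),\qquad \Phi(h):=\|h\|_{TV}+\frac1{2\tau}\|h-h^n\|_{H^{-1}_{h^n}}^2 .
\end{equation}
They solve \eqref{scheme} by a primal dual hybrid gradient (PDHG) iteration \cite{CP} that starts at $h^n$ and measures its primal steps in $\dot H^1$. Their main result \cite[Theorem 3.4]{CLLMW} concerns one space dimension and any nonnegative mobility with $M(h^n)$ and $1/M(h^n)$ integrable. It asserts that the averaged iterates minimize $\Phi$ to any accuracy $\epsilon$, and that $O(\epsilon^{-2})$ iterations suffice if $(h^n)'\in BV$. (All our references to \cite{CLLMW} are to the arXiv version.)

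The obstacle is that $h^{n+1}-h^n$ need not lie in $\dot H^1$. Jacobs, L\'eger, Li, and Osher \cite{JLLO} observed that it is enough to exhibit a competitor with nearly minimal energy at a controlled $\dot H^1$ distance from the starting point. They obtained one by mollifying the minimizer. In the weighted setting of \cite{CLLMW}, that construction takes four lemmas and a proposition: one bounds $h^{n+1}-h^n$ in several norms, represents it by a flux, bounds the flux uniformly, and estimates the effect of mollification on each term of $\Phi$.

We keep the reduction of \cite{JLLO}, but obtain the competitor from the dual problem. Replacing the dual constraint $|\phi|\le1$ by a quadratic penalty, a standard device for total variation problems (see, for example, \cite{HK}), leads to the equation
\begin{equation}\label{beam}
(w\phi'')''+\beta(\phi)=g .
\end{equation}
Here $w=\tau M(h^n)$, $\beta$ is the derivative of the penalty, and $g$ is $(h^n)'$ or a bounded approximation of it. Our main observation is that \eqref{beam} obeys a maximum principle which uses only the sign of $w$ and is proved by comparing a concave function with its chord. For a suitable penalty it gives $|\phi|\le1$, and weak duality then shows that $h^n-(w\phi'')'$ is a good competitor. No estimate on $h^{n+1}$ is needed, and nothing is mollified in the weighted norm.

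This proves the convergence theorem, under the hypotheses of \cite{CLLMW}, for all absolutely continuous $h^n$ (Theorem \ref{main}). The constants do not involve the mobility or $\tau$. For Lipschitz $h^n$, the iteration count improves to $O(\epsilon^{-3/2})$, the order found in \cite{JLLO} for image denoising.

Absolute continuity is not listed as a hypothesis in \cite{CLLMW}, but it is implicit in the statement there. The constants depend on the rate at which mollifications of $h^n$ converge in total variation, and they converge only if $h^n$ is absolutely continuous. If the statement is read as covering all heights of bounded variation, it is false: every nonzero step function with mean zero is a counterexample (Proposition \ref{singular}).

In section \ref{setting}, we define the scheme and the iteration. In section \ref{convergence}, we state and prove the theorem. Section \ref{jumps}, which is not needed for the proof, gives the counterexamples and shows that starting the iteration at zero restores convergence for all heights of bounded variation.

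Our results concern a single time step. We do not claim that absolute continuity passes from $h^n$ to $h^{n+1}$; indeed, the $H^{-1}$ total variation flow can create jumps \cite{GG}. The maximum principle is one-dimensional, and it would be interesting to know whether bounds independent of the mobility hold in higher dimensions.

\section{The semi-implicit step and its PDHG iteration}\label{setting}

We recall the setting of \cite{CLLMW}, first the minimization problem and then the algorithm.

\subsection{The weighted minimization problem}

Let $\TT=\R/2\pi\mathbb Z$, and let $V$ be the space of functions in $BV(\TT)$ with mean zero. For $h\in V$, we write $\int\phi\,h'$ for the integral of $\phi$ against the measure $h'$, and $\|h\|_{TV}$ for the total mass of $|h'|$. We set $\|h\|_{\dot H^1}=\|h'\|_2$, which is infinite unless $h'\in L^2$. Throughout, we fix $\tau>0$ and $h^n\in V$, and assume
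\begin{equation}\label{mobility}
M(h^n)\ge0,\qquad M(h^n)\in L^1(\TT),\qquad 1/M(h^n)\in L^1(\TT).
\end{equation}
We abbreviate $w:=\tau M(h^n)$ and $E:=\|h^n\|_{TV}$. Note that $w>0$ almost everywhere.

The space $H^1_{h^n}$ is the completion of the smooth mean zero functions in the norm $(\int M(h^n)|f'|^2)^{1/2}$, and $H^{-1}_{h^n}$ is its dual. By the Cauchy--Schwarz inequality,
\[
\|f\|_\infty\le\|f'\|_1\le\|1/M(h^n)\|_1^{1/2}\,\|f\|_{H^1_{h^n}} .
\]
Thus the elements of $H^1_{h^n}$ are absolutely continuous functions, and the mean zero functions in $L^1$ embed continuously in $H^{-1}_{h^n}$. By the definition of a dual norm, the quadratic term of $\Phi$ is
\begin{equation}\label{Qdef}
Q(h):=\frac1{2\tau}\|h-h^n\|^2_{H^{-1}_{h^n}}=\max_{f\in H^1_{h^n}}\int\Big((h-h^n)f-\frac w2|f'|^2\Big).
\end{equation}
It is strictly convex and continuous in $L^1$. Since the total variation is convex and has $L^1$-compact sublevel sets in $V$, the functional $\Phi$ has a unique minimizer $h^{n+1}\in V$. If $K$ denotes the set of Borel functions $\phi:\TT\to[-1,1]$, then
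\begin{equation}\label{saddle}
\Phi(h)=\sup_{\phi\in K}\Lag(h,\phi),\qquad \Lag(h,\phi):=Q(h)+\int\phi\,h' .
\end{equation}

\subsection{Definition of the iteration}

Given step sizes $\lambda,\sigma>0$ and a starting point $(h^{(0)},\phi^{(0)})\in V\times K$, the iterates are
\begin{align}
h^{(m+1)}&=\argmin_{h\in V}\ \Lag(h,\phi^{(m)})+\frac1{2\lambda}\|h-h^{(m)}\|_{\dot H^1}^2,\label{primal}\\
\phi^{(m+1)}&\in\argmax_{\phi\in K}\ \int\phi\,(2h^{(m+1)}-h^{(m)})'-\frac1{2\sigma}\|\phi-\phi^{(m)}\|_2^2 .\label{dual}
\end{align}
The first step minimizes a coercive quadratic functional of the increment $h-h^{(m)}\in\dot H^1$. The second truncates $\phi^{(m)}+\sigma(2h^{(m+1)}-h^{(m)})'$ to $[-1,1]$. (If this derivative has a singular part, one truncates using the absolutely continuous part, and takes the sign of the singular part on a null set carrying it. This occurs only in section \ref{jumps}.) We denote the ergodic averages by
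\[
h_N:=\frac1N\sum_{m=1}^Nh^{(m)} .
\]

\section{Convergence of the PDHG iteration}\label{convergence}

We state the theorem in section \ref{statement} and prove it in section \ref{proofsec}.

\subsection{The convergence theorem}\label{statement}

Fix a mollifier $\varphi\in C_c^\infty(\R)$ with $\varphi\ge0$ and $\int\varphi=1$, and set
\[
\varphi_\delta(x):=\frac1\delta\varphi\Big(\frac x\delta\Big),\qquad M_1(\varphi):=\int|x|\varphi(x)\,dx,\qquad \omega(\delta):=\|h^n*\varphi_\delta-h^n\|_{TV}.
\]
If $(h^n)'\in L^1$, then $\omega(\delta)\to0$ as $\delta\to0$. Otherwise $\omega(\delta)$ is bounded below by the mass of the singular part of $(h^n)'$.

\begin{theorem}\label{main}
Let $\tau>0$, and start the iteration \eqref{primal}--\eqref{dual} from
\begin{enumerate}
\item $h^{(0)}=h^n\in V$, where \eqref{mobility} holds and $h^n$ is absolutely continuous, or equivalently $\omega(\delta)\to0$;
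\item any $\phi^{(0)}$ with $|\phi^{(0)}|\le1$.
\end{enumerate}
For each $\epsilon>0$ there is $\lambda_*>0$ such that, with the step sizes $\lambda_*$ and $\sigma_*=1/\lambda_*$,
\begin{equation}\label{goal}
\Phi(h_N)-\Phi(h^{n+1})\le\epsilon\qquad\text{for all }N\ge N_*:=32\pi\lambda_*/\epsilon .
\end{equation}
If $E=\|h^n\|_{TV}$ vanishes, any $\lambda_*$ will do. Otherwise, each of the following choices works.
\begin{enumerate}
\item[(a)] Choose $\delta>0$ with $\omega(\delta)\le\epsilon/8$ and $\supp\varphi_\delta\subset(-\pi,\pi)$, and take
\[
\lambda_*=2E^{3/2}\|\varphi\|_\infty^{1/2}(\delta\epsilon)^{-1/2}.
\]
\item[(b)] If $(h^n)'\in BV(\TT)$, then $\omega(\delta)\le\delta M_1(\varphi)\|(h^n)'\|_{TV}$, and one may take
\[
\lambda_*=\frac c\epsilon,\qquad\sigma_*=\frac\epsilon c,\qquad N_*=\frac{32\pi c}{\epsilon^2},\qquad\text{where } c:=(2E)^{3/2}\|(h^n)'\|_{TV}^{1/2}.
\]
\item[(c)] If $h^n$ is Lipschitz, in particular if $(h^n)'\in BV(\TT)$, one may take
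\[
\lambda_*=2E\|(h^n)'\|_\infty^{1/2}\epsilon^{-1/2},\qquad N_*=64\pi E\|(h^n)'\|_\infty^{1/2}\epsilon^{-3/2}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[comparison with the original statement]
Parts (a) and (b) are the two assertions of \cite[Theorem 3.4]{CLLMW}, where the iteration count is called $M$ and the constants may also depend on $\|M(h^n)\|_1$ and $\|1/M(h^n)\|_1$. That statement lists no dependence on $\tau$. The mollification argument does produce one, through the factor $1/(2\tau)$ in $\Phi$, whereas the argument below does not.
\end{remark}

\subsection{Proof of the theorem}\label{proofsec}

The first ingredient is the ergodic estimate of Chambolle and Pock \cite[Theorem 1]{CP}, used as in \cite[Theorem 3.1]{JLLO}. It is quoted in \cite{CLLMW}. For completeness we include its proof, following the proximal point argument of \cite{HY,LY}.

\begin{lemma}[ergodic estimate]\label{ergodic}
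Let $\sigma=1/\lambda$ and $(h^{(0)},\phi^{(0)})\in V\times K$. If $\hat h\in V$ and $\hat h-h^{(0)}\in\dot H^1$, then
\[
\Phi(h_N)\le\Phi(\hat h)+\frac1{2\lambda N}\Big(\|\hat h-h^{(0)}\|_{\dot H^1}+\sqrt{8\pi}\,\lambda\Big)^2 .
\]
\end{lemma}

\begin{proof}
Fix $\psi\in K$ and set $z_m:=(h^{(m)}-\hat h)'-\lambda(\phi^{(m)}-\psi)\in L^2$. The first order optimality conditions for \eqref{primal} and \eqref{dual}, tested with $\hat h$ and $\psi$, can be written as
\begin{align*}
\Lag(h^{(m+1)},\phi^{(m+1)})-\Lag(\hat h,\phi^{(m+1)})&\le\frac1\lambda\int(z_m-z_{m+1})\,(h^{(m+1)}-\hat h)',\\
\Lag(h^{(m+1)},\psi)-\Lag(h^{(m+1)},\phi^{(m+1)})&\le\int(z_m-z_{m+1})\,(\psi-\phi^{(m+1)}).
\end{align*}
Adding them and using $\Lag(\hat h,\phi^{(m+1)})\le\Phi(\hat h)$, we get
\[
\Lag(h^{(m+1)},\psi)-\Phi(\hat h)\le\frac1\lambda\int(z_m-z_{m+1})z_{m+1}\le\frac{\|z_m\|_2^2-\|z_{m+1}\|_2^2}{2\lambda}.
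\]
Averaging over $0\le m<N$ and using convexity gives $\Lag(h_N,\psi)\le\Phi(\hat h)+\|z_0\|_2^2/(2\lambda N)$. Since $\|\phi^{(0)}-\psi\|_2\le\sqrt{8\pi}$, the claim follows on taking the supremum over $\psi$.
\end{proof}

The second ingredient is the maximum principle for \eqref{beam}, which we write as a system.

\begin{lemma}[maximum principle]\label{maxprinciple}
Let $g\in L^\infty(\TT)$, and let $\beta:\R\to\R$ be continuous, odd, and nondecreasing, with $\int_0^1y\beta(y)\,dy>\|g\|_\infty$. Suppose that $\phi,\eta\in W^{2,1}(\TT)$ satisfy
\begin{equation}\label{system}
\eta=-w\phi'',\qquad\eta''=\beta(\phi)-g,
\end{equation}
where $w>0$ almost everywhere. Then $\|\phi\|_\infty<1$.
\end{lemma}

\begin{proof}
Suppose $S:=\|\phi\|_\infty\ge1$. The hypotheses are invariant under translations, under $x\mapsto-x$, and under a change of sign of $(\phi,\eta,g)$. We may therefore assume $\phi(0)=S$ and $\eta'(0)\ge0$. Also $\eta(0)\ge0$, since otherwise $\phi$ would be strictly convex near its maximum.

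As $\beta(S)\ge\beta(1)>\|g\|_\infty$, we have $\eta''>0$ almost everywhere near $0$, so $\eta$ is positive just to the right of $0$. Let $\ell$ be the first positive zero of $\eta$. It exists because the periodic function $\phi$ cannot be strictly concave on $(0,\infty)$. On $[0,\ell]$ the function $\phi$ is concave, and $\phi(\ell)\ge-S$, so
\[
\phi(x)\ge Sy,\qquad y:=1-2x/\ell .
\]
By Taylor's formula, and because $\beta$ is nondecreasing and odd,
\begin{align*}
0=\eta(\ell)\ge\int_0^\ell(\ell-x)\,\eta''(x)\,dx&\ge\frac{\ell^2}4\int_{-1}^1(1+y)\big(\beta(Sy)-\|g\|_\infty\big)\,dy\\
&=\frac{\ell^2}2\Big(\int_0^1y\beta(Sy)\,dy-\|g\|_\infty\Big)>0,
\end{align*}
a contradiction.
\end{proof}

We can now read off a competitor from a solution of \eqref{system}.

\begin{proposition}[a competitor from the dual problem]\label{competitor}
Let $0<\epsilon<2E$, and suppose that $\tilde h$ is Lipschitz on $\TT$ with $\|\tilde h'\|_\infty\le L$ and $\|h^n-\tilde h\|_{TV}\le\epsilon/8$. Then there is $\hat h\in V$ with
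\[
\Phi(\hat h)\le\Phi(h^{n+1})+\frac\epsilon2,\qquad\|\hat h-h^n\|_{\dot H^1}^2\le\frac{96E^2L}\epsilon .
\]
\end{proposition}

\begin{proof}
Put $g:=\tilde h'$ and $\theta:=\epsilon/(8E)<1/4$. Then $\frac34E\le\|g\|_1\le\frac54E$, and in particular $L>0$. Define
\[
B(r):=\frac{3L}{2\theta^2}\big(|r|-1+\theta\big)_+^2,\qquad\beta:=B' .
\]
Then $\beta$ vanishes on $[-1+\theta,1-\theta]$, $\beta(1)=3L/\theta$, and $\int_0^1y\beta(y)\,dy=(3-\theta)L/2>L$.

The functions $\phi\in C^1(\TT)$ with $\phi'\in H^1_{h^n}$ form a Hilbert space with squared norm $\int(\phi^2+w|\phi''|^2)$. On this space the functional
\[
\int\Big(\frac w2|\phi''|^2+B(\phi)-g\phi\Big)
\]
is convex, continuous, and coercive, so it has a minimizer $\phi$. The Euler--Lagrange equation says that $\eta:=-w\phi''\in L^1$ satisfies $\eta''=\beta(\phi)-g$ in distributions. Hence $\eta\in W^{2,\infty}$, and Lemma \ref{maxprinciple} gives $|\phi|\le1$. Testing the equation with $\phi$ itself yields
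\[
(1-\theta)\|\beta(\phi)\|_1\le\int\phi\beta(\phi)\le\int g\phi\le\|g\|_1,\qquad\text{so}\qquad\|\beta(\phi)\|_1\le\tfrac53E .
\]

Set $\hat h:=h^n+\eta'\in V$. The distance bound follows at once:
\[
\|\hat h-h^n\|_{\dot H^1}^2\le\|\beta(\phi)-g\|_\infty\,\|\beta(\phi)-g\|_1\le\frac{4L}\theta\cdot3E=\frac{96E^2L}\epsilon .
\]

For the energy bound, note that $\int(\hat h-h^n)f=\int w\phi''f'$ for all $f\in H^1_{h^n}$. Thus, for $h=\hat h$, the maximum in \eqref{Qdef} is attained at $f=\phi'$. Using this same $f$ for any other $h\in V$ gives $Q(h)\ge Q(\hat h)+\int(h-\hat h)\phi'$, that is, $\Lag(h,\phi)\ge\Lag(\hat h,\phi)$. Since $\phi\in K$, it follows from \eqref{saddle} that $\Phi(h^{n+1})\ge\Lag(\hat h,\phi)$. Finally, $\hat h'=\beta(\phi)+(h^n-\tilde h)'$, so
\[
\Phi(\hat h)-\Phi(h^{n+1})\le\|\hat h\|_{TV}-\int\phi\,\hat h'\le\theta\|\beta(\phi)\|_1+2\|h^n-\tilde h\|_{TV}\le\frac\epsilon2 .\qedhere
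\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
It suffices to find $\hat h\in V$ with
\[
\Phi(\hat h)\le\Phi(h^{n+1})+\epsilon/2,\qquad\|\hat h-h^n\|_{\dot H^1}^2\le8\pi\lambda_*^2,
\]
for then Lemma \ref{ergodic} gives $\Phi(h_N)-\Phi(h^{n+1})\le\epsilon/2+16\pi\lambda_*/N$, which implies \eqref{goal}. If $\epsilon\ge2E$, take $\hat h=h^n$, since $\Phi(h^n)=E$ and $\Phi\ge0$. If $\epsilon<2E$, then, because $96<32\pi$, Proposition \ref{competitor} supplies $\hat h$ whenever $\lambda_*\ge2E\sqrt{L/\epsilon}$. It remains to choose $\tilde h$ and $L$.

For (a), take $\tilde h=h^n*\varphi_\delta$ and $L=E\|\varphi\|_\infty/\delta$. For (c), take $\tilde h=h^n$ and $L=\|(h^n)'\|_\infty$. For (b), take $\tilde h=h^n$ and $L=\|(h^n)'\|_{TV}$, which bounds $|(h^n)'|$ because $(h^n)'$ has mean zero. Then $c/\epsilon\ge2E\sqrt{L/\epsilon}$, as $\epsilon<2E$. The bound on $\omega$ in (b) follows by integrating the translation estimate $\|(h^n)'(\cdot-y)-(h^n)'\|_1\le|y|\,\|(h^n)'\|_{TV}$ against $\varphi_\delta(y)\,dy$.
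\end{proof}

\section{Heights that are not absolutely continuous}\label{jumps}

The proof in \cite{CLLMW} asserts that $\omega(\delta)\to0$ for every $h^n\in V$. The argument for this sends $\delta\to0$ with a test function held fixed, although that test function depends on $\delta$. We close by showing that the conclusion itself fails without absolute continuity, and that a different starting point removes the obstruction.

\begin{proposition}\label{singular}
Let $h^n\in V$ satisfy \eqref{mobility}, let $\phi^{(0)}\in K$, and let $s$ be the mass of the singular part of $|(h^n)'|$.
\begin{enumerate}
\item Suppose $s>0$ and $h^{(0)}=h^n$. If $h^n$ is a step function, or if $\tau>\|h^n\|_{H^{-1}_{h^n}}^2/(2s)$, then for all $\lambda,\sigma>0$ and $N\ge1$,
\[
\Phi(h_N)\ge s>\Phi(h^{n+1}).
\]
\item Suppose $h^{(0)}=0$, with $Q$ still defined by \eqref{Qdef}, and let $\lambda>0$ and $\sigma=1/\lambda$. Then $\Phi(h_N)\to\Phi(h^{n+1})$, whatever the value of $s$.
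\end{enumerate}
\end{proposition}

\begin{proof}
In the first case, each increment in \eqref{primal} lies in $\dot H^1$. Hence $h_N'$ has the same singular part as $(h^n)'$, and $\Phi(h_N)\ge s$. On the other hand, for $0\le t\le1$,
\[
\Phi(h^{n+1})\le\Phi\big((1-t)h^n\big)=(1-t)E+\frac{t^2}{2\tau}\|h^n\|_{H^{-1}_{h^n}}^2 .
\]
For a step function $E=s$, and the right side is less than $s$ for small $t>0$. Under the condition on $\tau$, it is less than $s$ at $t=1$.

In the second case we argue as in \cite{JLLO}. Lemma \ref{ergodic} gives $\limsup_N\Phi(h_N)\le\Phi(h^{n+1}*\varphi_\delta)$ for each $\delta>0$. Mollification does not increase the total variation, and $Q$ is continuous in $L^1$, so the right side tends to $\Phi(h^{n+1})$ as $\delta\to0$.
\end{proof}

For example, if $M\equiv1$ and $h^{(0)}=h^n=\sgn(\sin x)$, then $\Phi(h_N)\ge4>\Phi(h^{n+1})$ for every $\tau$, $\lambda$, $\sigma$, and $N$.

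\end{document}
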